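# Long-Run Choice under General Distortions of Indirect Payoff Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Heller and Sarin (2001) study a myopic agent who scores each action by averaging the payoffs it gave her with distorted reports of the payoffs she missed. They classify the limits of her choice frequencies when the distortion is affine. We allow any distortion, including one that differs across actions. We retain undiscounted experience, a positive weight on reports, and bounded i.i.d. payoffs with distinct means.

Frequencies converge almost surely outside an explicit knife-edge case, in which convergence can fail. Outside that case, at most one action whose missed payoffs are not overstated on average keeps a positive frequency. With a common increasing distortion, payoffs independent across actions, and generic means, the limits that can be reached from some initial condition are exactly the rest points that pass an explicit stability test. There are no more of them than there are actions. With correlated payoffs the agent can converge to a point that fails the test. We also prove a central limit theorem at stable limits.

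# 1 Introduction

A commuter knows how long her own route took this morning. About the other routes she has only the word of her colleagues, and she need not take that word at face value. She may hear too much promise in reports about one road and too little in reports about another. The first error draws her back to a road once she has left it. The second keeps her on a road once she has taken it. This paper asks where her behavior settles when both errors are present.

We use the model of Heller and Sarin (2001). The agent keeps a score for each action, averages direct and distorted indirect payoffs into it, and picks an action with the highest score. Their main result, Proposition 4, states that without discounting the choice frequencies converge to a point at which all actions in use have the same score. Their classification of these points, and their convergence argument, rest on a distortion that preserves the order of expected payoffs, which leads them to affine distortions. The two errors then never coexist among the actions in use. For a nonlinear distortion they can.

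In Section 3 we remove the restriction. Call an action *inflated* if its indirect payoffs are overstated on average. Whenever there are finitely many rest points, which fails only in a knife-edge case, frequencies converge and the limit uses at most one action that is not inflated. This needs no assumption on the correlation of payoffs or on tie-breaking.

We then give an index that determines whether a mixture is stable. For generic means, independent payoffs and a common increasing distortion, the agent converges to a stable point, and every stable point is reached from suitable initial conditions. With $I$ actions there can be $2^I-1$ isolated rest points, but at most $I$ are stable. Section 4 describes the fluctuations around a stable limit.

Indirect payoffs also appear in the experience-weighted attraction model of Camerer and Ho (1999). Funai (2014) gives sufficient conditions for assessments to converge in a related model with distorted foregone payoffs, and Funai (2019) studies reinforcement learning with such payoffs in games. Ashkenazi-Golan, Karos and Lehrer (2024) obtain convergent frequencies for a greedy agent who tires of every action. Zhou, Li and Wang (2026) prove lock-in for greedy bandit policies, which use no indirect information.

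Our proof that frequencies approach the set of rest points uses the potential of Heller and Sarin, whose argument follows Monderer and Shapley (1996). That step could also be based on the differential inclusions of Benaïm, Hofbauer and Sorin (2005), which Esponda, Pouzo and Yamamoto (2021) apply to the action frequencies of misspecified Bayesians. The attainability of stable points is in the spirit of Faure and Roth (2010).

The main new work lies in excluding the other rest points. The classical nonconvergence theorem of Pemantle (1990) requires a smooth drift, whereas choice here is discontinuous in the scores. The difference matters. We give an example in which an unstable point is reached with probability close to one, although it has probability zero when the same payoffs are drawn independently across actions. No criterion based only on the mean dynamics can distinguish these two cases.

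Section 2 sets out the model. Sections 3 and 4 contain the results, and Section 5 concludes. Proofs are in the appendix.

# 2 The Model

The actions are $i=1,\dots,I$. States $\omega_0,\omega_1,\dots$ are drawn independently from a distribution $\mu$ on a set that need not be finite. In state $\omega$, action $i$ pays $\pi_i(\omega)$ if it is chosen, and is perceived to pay $d_i(\omega)$ if it is not. These functions are bounded and measurable, with means $\bar\pi_i$ and $\bar d_i$. As in Heller and Sarin, the $\bar\pi_i$ are distinct.

We impose no relation between $d_i$ and $\pi_i$ unless we say so. Heller and Sarin take $d_i=D(\pi_i)$ for one weakly increasing function $D$. We call this a *common increasing distortion*.

Let $a_t$ be the action chosen in period $t$, and fix $\gamma\in(0,1]$. The weight and the perceived payoff of action $i$ are

$$
(w_i(t),\tilde\pi_i(t))=\begin{cases}(1,\ \pi_i(\omega_t)) & \text{if } a_t=i,\\ (\gamma,\ d_i(\omega_t)) & \text{if } a_t\neq i.\end{cases}
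$$

Starting from arbitrary experience $N_i(0)\ge 0$ and scores $S_i(0)$, the agent updates by

$$
N_i(t+1)=N_i(t)+w_i(t),\qquad S_i(t+1)=S_i(t)+\frac{w_i(t)}{N_i(t+1)}\big(\tilde\pi_i(t)-S_i(t)\big).
$$

This is the undiscounted case, $\rho=1$, of Heller and Sarin.

The agent chooses $a_t\in\arg\max_i S_i(t)$. Ties may be broken at random and in a way that depends on the past. We write $\mathcal F_t$ for the history up to and including the choice of $a_t$, so that $\omega_t$ is independent of $\mathcal F_t$. Let $n_i(t)$ count the choices of $i$ before period $t$. The vector of choice frequencies is $\alpha(t)=n(t)/t$.

# 3 General Payoff Distortions

After many periods, an action chosen with frequency $x$ has a score close to

$$
f_i(x)=\bar d_i+(\bar\pi_i-\bar d_i)\frac{x}{\nu(x)},\qquad \nu(x)=x+\gamma(1-x).
$$

Action $i$ is *inflated* if $\bar d_i>\bar\pi_i$, *deflated* if $\bar d_i<\bar\pi_i$, and *neutral* otherwise. Deflated and neutral actions are *uninflated*. Use lowers the score of an inflated action and raises that of a deflated one.

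A probability vector $\alpha$ with support $H$ is a *rest point* with *level* $s$ if

$$
f_i(\alpha_i)=s\ \text{ for } i\in H,\qquad \bar d_i\le s\ \text{ for } i\notin H. \tag{1}
$$

This is the system in Heller and Sarin's Lemma 1, with ties allowed. At a rest point, write

$$
b_i=f_i'(\alpha_i)=\frac{\gamma(\bar\pi_i-\bar d_i)}{\nu(\alpha_i)^2}.
$$

A rest point is *admissible* if $H$ contains at most one uninflated action. If $H$ consists of an uninflated action $k$ and a possibly empty set $P$ of inflated actions, the *index* of the point is

$$
\theta=\sum_{j\in P}\frac{b_k}{|b_j|}.
$$

If all actions in $H$ are inflated, we set $\theta=0$. To interpret the index, move a little frequency from $P$ to $k$ while keeping the scores in $P$ equal. Then $\theta$ is the rise in the score of $k$ divided by the rise in the scores of its rivals.

An admissible point is *regular* if the inequalities in (1) are strict and $\theta\ne1$. A regular point is *stable* if $\theta<1$ and *unstable* if $\theta>1$. The decision problem is *regular* if it has finitely many rest points and all admissible ones are regular.

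**Lemma 1** *(a) If $\gamma<1$, there are finitely many rest points. If $\gamma=1$, the same holds unless some set $H$ of non-neutral actions satisfies*

$$
\sum_{i\in H}\frac1{\bar\pi_i-\bar d_i}=0\quad\text{and}\quad \sum_{i\in H}\frac{\bar d_i}{\bar d_i-\bar\pi_i}=1. \tag{2}
$$

*(b) At most one rest point uses only inflated actions. Each uninflated action is used by at most one stable rest point. Hence there are at most $I$ stable rest points. If there are finitely many rest points, at most $2I$ are admissible.*

*(c) For each $\gamma$, the problem is regular for Lebesgue almost every $(\bar\pi,\bar d)\in\mathbb R^{2I}$.*

The proof shows how to find the stable points. For each deflated action, the only candidate is the largest root of one convex equation in the level $s$.

The bound $I$ is attained. If $\gamma=1$, every $d_i$ is zero and every $\bar\pi_i$ is positive, then each of the $2^I-1$ nonempty sets of actions supports a rest point, and the $I$ pure ones are stable.

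The next example shows a kind of limit that a common increasing affine distortion cannot produce.

**Example 1.** Let $\gamma=1$. Action 1 pays 0 or 6 with equal probability, and action 2 pays 1. Let $D(0)=-1$, $D(1)=4$ and $D(6)=5$. Then $f_1(x)=2+x$ and $f_2(x)=4-3x$. The only rest point is $(1/2,1/2)$. It mixes a deflated action with an inflated one, and it is stable with $\theta=1/3$.

To exclude unstable points we need some randomness. Consider an unstable point with support $\{k\}\cup P$. We say that *payoffs vary separately* there if there are two sets of states $E^+$ and $E^-$, each of positive probability, with the following properties. On $E^+$, for every $j\in P$,

$$
\pi_k\ge\bar\pi_k,\quad d_k\ge \bar d_k,\qquad \pi_j\le\bar\pi_j,\quad d_j\le\bar d_j,
$$

where either the first two or the last two inequalities are strict. On $E^-$ the same holds with all four inequalities reversed. The deviations from the means may be arbitrarily small.

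We can now state the main result.

**Proposition 2** *Suppose there are finitely many rest points, as is always the case when $\gamma<1$.*

*(i) From every initial condition, $\alpha(t)$ converges almost surely to a (possibly random) admissible rest point.*

*(ii) From every initial condition, an unstable rest point at which payoffs vary separately is the limit with probability zero.*

*(iii) For every stable rest point and every $\varepsilon>0$, there are initial scores and experience from which that point is the limit with probability at least $1-\varepsilon$.*

The first corollary contains the affine case of Heller and Sarin. The second identifies the possible limits in their model, with independent payoffs, for an arbitrary increasing distortion.

**Corollary 3** *Suppose that $\bar\pi_i>\bar\pi_j$ implies $\bar d_i\ge\bar d_j$. Then $\alpha(t)$ converges almost surely, either to a single action or to the unique rest point that uses only inflated actions.*

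**Corollary 4** *Suppose the problem is regular and $\pi_1,\dots,\pi_I$ are independent. Suppose also that either (a) the distortion is common and increasing, or (b) $d_i=D_i(\pi_i)$ with each $D_i$ strictly increasing, and no deflated action has a constant payoff. Then $\alpha(t)$ converges almost surely to a stable rest point. A point is the limit with positive probability from some initial condition if and only if it is a stable rest point.*

The reason for admissibility is that, of two uninflated actions, one loses ground no faster than the other when neither is chosen. Once that action is ahead, each use widens its expected lead, and no other choice narrows it. Their scores therefore cannot stay together.

Part (ii) is more delicate. Near an unstable point the agent switches among actions at intervals of a few periods, and the order of these switches may hold her there. We compare a run of states favorable to $k$ with a run of unfavorable states, started from the same history. At every date, $k$ has been chosen at least as often in the first run as in the second. We deduce that either the unfavorable run drives $k$ out of use, or the favorable run starts a self-sustaining rise in its frequency.

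Neither finiteness nor separate variation can be dropped from Proposition 2, even with two states and a common increasing distortion.

**Example 2.** In Example 1, let action 2 pay 2 instead, with $D(0)=-1$, $D(2)=3$ and $D(6)=5$. Now (2) holds and every mixture is a rest point. Start from equal scores and equal experience $N(0)$. Whichever actions are chosen, $(N(0)+t)(S_1(t)-S_2(t))/3$ is a simple symmetric random walk. Action 1 is chosen when the walk is positive, and action 2 when it is negative. By the arcsine law and the Hewitt–Savage zero-one law, almost surely $\liminf\alpha_1(t)=0$ and $\limsup\alpha_1(t)=1$.

**Example 3.** Let $\gamma=1/2$, and let two states be equally likely. The table lists payoffs, with distorted payoffs in parentheses. The distortion is common and strictly increasing.

| | high state | low state |
|---|---|---|
| action 1 | 2205 (4158) | −1995 (−4242) |
| action 2 | 2272 (4928) | −2528 (−4672) |
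| action 3 | 2538 (5724) | −2862 (−5076) |

The point $\alpha=(1/6,1/3,1/2)$ is a rest point with level 0 and $b=(216,-288,-432)$. Its index is $5/4$, so it is unstable. We show that it can be the limit with probability arbitrarily close to one.

The entries have the form $\pi_i=c_i(g+u_i)$ and $\gamma d_i=c_i(g+v_i)$, where

$$
g=\pm300,\quad c=(7,8,9),\quad u=(15,-16,-18),\quad v=(-3,8,18).
$$

Note that $\nu(\alpha_i)=c_i/12$. Take $N_i(0)=Tc_i/12$ and $N_i(0)S_i(0)=c_iy_i(0)$, with $y(0)=(1,0,0)$. Then $N_i(t)S_i(t)=c_i(W(t)+y_i(t))$. Here $W(t)$ is the sum of the past values of $g$, and $y_i$ changes by $u_i$ when $i$ is chosen and by $v_i$ otherwise. Choosing the largest $y_i$ produces the cycle

$$
(1,0,0)\xrightarrow{1}(16,8,18)\xrightarrow{3}(13,16,0)\xrightarrow{2}(10,0,18)\xrightarrow{3}(7,8,0)\xrightarrow{2}(4,-8,18)\xrightarrow{3}(1,0,0).
$$

The cycle has frequencies $\alpha$, and its leader is always ahead by at least 1. As long as it has been followed, $N_i(t)=c_i(T+t)/12+O(1)$, so

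$$
\frac{T+t}{12}\,S_i(t)=W(t)+y_i(t)+O\!\left(\frac{1+|W(t)|}{T+t}\right),
$$

uniformly in large $T$. By the strong law, the probability that all these error terms stay below $1/2$ forever tends to one as $T\to\infty$. On that event the agent never leaves the cycle.

If the three payoffs are instead drawn independently with the same marginals, the functions $f_i$ do not change. Payoffs then vary separately, and $\alpha$ is the limit with probability zero.

# 4 Speed of Convergence

Fix a stable rest point $\alpha$ with support $H$. For $z\in\mathbb R^H$, let $\Lambda z$ be the unique $v\in\mathbb R^H$ such that $\sum_i v_i=0$ and $b_iv_i-z_i$ is the same for all $i\in H$. Thus $-\Lambda z$ is the change in frequencies that, to first order, restores equal scores after a shock $z$. The shock to action $i$ in period $t$ is

$$
\zeta_i(t)=\frac{w_i(t)\big(\tilde\pi_i(t)-E[\tilde\pi_i(t)\mid\mathcal F_t]\big)}{\nu(\alpha_i)},\qquad i\in H. \tag{3}
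$$

Let $\Sigma_a$ be the covariance matrix of $\zeta(t)$ when action $a$ is chosen, and let $\Sigma=\sum_a\alpha_a\Sigma_a$.

**Proposition 5** *Suppose there are finitely many rest points and $\alpha$ is stable. Almost surely on the event $\{\alpha(t)\to\alpha\}$, actions outside $H$ are chosen finitely often, and for $i,j\in H$,*

$$
S_i(t)-S_j(t)=O\!\left(\frac{\log t}{t}\right),\qquad n_i(t)=t\alpha_i-\Big(\Lambda\sum_{u<t}\zeta(u)\Big)_i+O(\log t).
$$

*If this event has positive probability, then conditional on it, $\sqrt t\,(\alpha_i(t)-\alpha_i)_{i\in H}$ converges in distribution to a normal vector with mean zero and covariance $\Lambda\Sigma\Lambda^{\top}$.*

Chance therefore shows up mainly in how often the actions are chosen, and hardly at all in the gaps between their scores. In Example 1, $\sqrt t\,(\alpha_1(t)-1/2)$ is asymptotically normal with variance $9/4$. Obtaining such fluctuations by linearizing an equality of indices has a precedent in the analysis of upper confidence bound algorithms by Chen and Lu (2025).

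# 5 Summary and Conclusions

We have extended the convergence result of Heller and Sarin to arbitrary distortions, apart from the knife-edge case (2). A surviving mixture contains at most one uninflated action. Under the hypotheses of Corollary 4, the index $\theta$ identifies exactly which rest points can be reached.

Some questions remain open. We have not decided which non-regular admissible points can be limits, nor computed the probability of each stable limit from a given initial condition. Separate variation is sufficient to exclude an unstable point, but we do not claim that it is necessary. Discounted experience is outside our analysis.

# 6 Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, $|\cdot|$ is the Euclidean norm, $e_i$ is a unit vector, and $\Delta X(t)=X(t+1)-X(t)$.

We use two consequences of Azuma's inequality and a union bound, for a martingale $X$ with bounded increments.

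**(M1)** Almost surely, for all large $t$ and all $u<t$, $\;|X(t)-X(u)|\le C\sqrt{(t-u)\log t}$.

**(M2)** For $\eta,\delta>0$ there is $R>0$ such that, for every $t$, with conditional probability at least $1-\delta$ given $\mathcal F_t$, $\;|X(t+u)-X(t)|\le\eta u+R$ for all $u\ge0$.

### Proof of Lemma 1

(a) Fix a support $H$. If $H$ contains a neutral action $i$, then $s=\bar\pi_i$. Since the means are distinct, no other action in $H$ is neutral. The other frequencies are then determined by $s$, and $\alpha_i$ is the remainder.

If $H$ contains no neutral action, inverting $f_i$ gives

$$
\alpha_i=x_i(s):=\frac{\gamma(s-\bar d_i)}{\bar\pi_i-\gamma\bar d_i-(1-\gamma)s},\qquad \sum_{i\in H}x_i(s)=1.
$$

This rational equation has finitely many roots unless it is an identity. For $\gamma<1$ it is not an identity, because its left side tends to $-|H|\gamma/(1-\gamma)$ as $s\to\infty$. For $\gamma=1$ it is an identity exactly when (2) holds.

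(b) Let $h$ be the inverse of $x\mapsto x/\nu(x)$ on $[0,1]$. It is increasing and convex. At any rest point, an inflated action $j$ satisfies $s\ge\bar\pi_j$ and has frequency

$$
y_j(s)=h\!\left(\frac{(\bar d_j-s)^+}{\bar d_j-\bar\pi_j}\right).
$$

Let $F$ be the sum of the $y_j$ over all inflated actions. It is convex, and strictly decreasing where it is positive. A rest point that uses only inflated actions solves $F(s)=1$, so there is at most one. An admissible point that uses a neutral action $k$ has $s=\bar\pi_k$, so there is at most one for each such $k$.

Now let $k$ be deflated. Let $J_k$ be the interval of those $s\in(\bar d_k,\bar\pi_k]$ that satisfy $s\ge\bar\pi_j$ for all inflated $j$ and $s\ge\bar d_l$ for all uninflated $l\ne k$. The admissible points that use $k$ correspond exactly to the roots in $J_k$ of

$$
\psi_k(s):=h\!\left(\frac{s-\bar d_k}{\bar\pi_k-\bar d_k}\right)+F(s)=1.
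$$

The function $\psi_k$ is convex, so there are at most two roots or infinitely many. At a regular root, its derivative is $\sum_{i\in H}1/b_i=(1-\theta)/b_k$. If a larger root exists, convexity makes this derivative nonpositive. Hence only the largest root can be stable. Both counts follow.

(c) Adding $z_i$ to both $\bar\pi_i$ and $\bar d_i$ adds $z_i$ to $f_i$. For each $H$, consider the map $\alpha\mapsto(f_i(\alpha_i))_{i\in H}$ from the relative interior of the face $H$ to $\mathbb R^H$ modulo constant vectors. Rest points of the shifted problem with support $H$ are preimages of $-(z_i)_{i\in H}$.

By Sard's theorem, for almost every $z$ the derivative is invertible at every preimage. This excludes $\theta=1$, since then $(1/b_i)_{i\in H}$ would be a tangent vector in its kernel. The preimages are countable and do not depend on $z_i$ for $i\notin H$. Thus almost every such $z_i$ avoids a tie in (1). Fubini's theorem and part (a) complete the proof. ■

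### Proof of Proposition 2

*Step 1: Convergence.* Define the martingales

$$
M_i(t)=\sum_{u<t}w_i(u)\big(\tilde\pi_i(u)-E[\tilde\pi_i(u)\mid\mathcal F_u]\big).
$$

The updating rule gives $N_i(t)=N_i(0)+t\nu(\alpha_i(t))$ and

$$
N_i(t)S_i(t)=N_i(0)S_i(0)+t\nu(\alpha_i(t))f_i(\alpha_i(t))+M_i(t).
$$

Therefore

$$
S_i(t)=f_i(\alpha_i(t))+\frac{M_i(t)}{t\nu(\alpha_i(t))}+O(1/t). \tag{4}
$$

By (M1), $\epsilon_t:=\max_i|S_i(t)-f_i(\alpha_i(t))|$ is almost surely $O(\sqrt{\log t/t})$.

On the simplex, set

$$
\Phi(x)=\sum_i\int_0^{x_i}f_i(y)\,dy,\qquad G(x)=\max_i f_i(x_i)-\sum_i x_if_i(x_i).
$$

The function $G$ is nonnegative and Lipschitz, and it vanishes exactly at the rest points. Since $\Delta\alpha(t)=(e_{a_t}-\alpha(t))/(t+1)$ and $a_t$ has the highest score, Taylor's formula gives

$$
\Phi(\alpha(t+1))-\Phi(\alpha(t))\ge\frac{1}{t+1}\Big(G(\alpha(t))-2\epsilon_t-\frac{C}{t+1}\Big). \tag{5}
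$$

As $\Phi$ is bounded, $\sum_t G(\alpha(t))/(t+1)<\infty$.

If $G(\alpha(t))\ge\delta$, then $G(\alpha(u))\ge\delta/2$ for $t\le u\le(1+c\delta)t$. Such a block contributes an amount bounded away from zero to the sum. Hence $G(\alpha(t))\to0$, and $\alpha(t)$ approaches the set of rest points. That set is finite and the steps tend to zero, so $\alpha(t)$ converges.

*Step 2: Motion near a rest point.* Fix a rest point $\alpha$ with support $H$ and level $s$. Put

$$
\kappa(t)=|\alpha(t)-\alpha|+\max_i|S_i(t)-f_i(\alpha_i)|+1/t.
$$

This quantity changes by at most $C/t$ in one period. The event $\mathcal C=\{\kappa(t)\to0\}$ coincides almost surely with $\{\alpha(t)\to\alpha\}$.

For $i\in H$ let $U_i(t)=t(S_i(t)-s)$. Then $U(t)=o(t)$ on $\mathcal C$, and

$$
\Delta U_i(t)=\frac{t+1}{N_i(t+1)}\,w_i(t)\big(\tilde\pi_i(t)-S_i(t)\big)+S_i(t)-s.
$$

In particular, $U$ has bounded increments. From $f_i(\alpha_i)=s$ we obtain

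$$
\frac{\bar\pi_i-s}{\nu(\alpha_i)}=b_i(1-\alpha_i),\qquad \frac{\gamma(\bar d_i-s)}{\nu(\alpha_i)}=-b_i\alpha_i.
$$

With $\zeta$ defined by (3), it follows that

$$
\Delta U_i(t)=b_i\big(\mathbf 1\{a_t=i\}-\alpha_i\big)+\zeta_i(t)+r_i(t),\qquad |r_i(t)|\le C\kappa(t), \tag{6}
$$

where $C$ is deterministic.

*Step 3: The limit is admissible.* Suppose $H$ contains two uninflated actions $k$ and $l$, labeled so that $b_k\alpha_k\ge b_l\alpha_l\ge0$. They are not both neutral, so $b_k>0$.

Let $Y=U_l-U_k$, and let $\chi_t$ be the indicator of the event that $Y(t)>0$ or $a_t=l$. Choosing $l$ requires $Y(t)\ge0$. Thus $\chi_t$ is a subgradient of $y\mapsto y^+$ at $Y(t)$, and

$$
Y(t+1)^+-Y(t)^+\ge\chi_t\,\Delta Y(t).
$$

When $\chi_t=1$, action $k$ is not chosen. The first term of (6) then contributes $b_l\mathbf 1\{a_t=l\}+b_k\alpha_k-b_l\alpha_l$ to $\Delta Y(t)$. This is nonnegative, and it equals $c_0:=b_l(1-\alpha_l)+b_k\alpha_k>0$ when $a_t=l$.

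Since $\chi_t$ is $\mathcal F_t$-measurable, the noise terms sum to $o(t)$ by (M1). On $\mathcal C$ the remainders do too. So almost surely on $\mathcal C$ we have $\liminf Y(t)^+/t\ge c_0\alpha_l>0$, contradicting $U(t)=o(t)$. Thus $\mathcal C$ is null, which proves (i).

*Step 4: Scores return close to a tie.* Let $\alpha$ be regular with $|H|\ge2$. When $\kappa(t)$ is small, $a_t\in H$. Let $\Pi$ be the orthogonal projection of $\mathbb R^H$ onto $\mathcal T=\{v:\sum_i v_i=0\}$, and let $B=\operatorname{diag}(b_i)_{i\in H}$.

The map $\Pi B:\mathcal T\to\mathcal T$ is symmetric. To see that it is invertible, suppose $v\in\mathcal T$ and $b_iv_i=z$ for all $i$. If one $b_i$ vanishes, then $z=0$, the other coordinates of $v$ vanish, and so $v=0$. Otherwise $z\sum_i1/b_i=0$. The sum is negative or equals $(1-\theta)/b_k\ne0$, so again $v=0$. Set $\Lambda=(\Pi B|_{\mathcal T})^{-1}\Pi$, which agrees with the definition in Section 4.

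If $\alpha$ is stable, $\Pi B$ is negative definite on $\mathcal T$. This is clear when all $b_i$ are negative. Otherwise the Cauchy–Schwarz inequality gives

$$
b_kv_k^2=b_k\Big(\sum_{j\in P}v_j\Big)^2\le\theta\sum_{j\in P}|b_j|v_j^2,
$$

and the claim follows from $\theta<1$.

For any regular $\alpha$, let $V=\Pi U$ and $\Gamma=V\cdot\Lambda V$. When $a_t\in H$, equation (6) yields

$$
\Delta\Gamma=2V\cdot(e_{a_t}-\alpha)+2V\cdot\Lambda\zeta+O(\kappa|V|+1).
$$

Moreover, $V\cdot(e_{a_t}-\alpha)=\sum_{i\in H}\alpha_i(\max_jV_j-V_i)\ge c|V|$. So there is a deterministic $R_1>0$ such that, whenever $\kappa(t)$ is small and $|V(t)|>R_1$,

$$
\Delta\Gamma(t)\ge c|V(t)|+2V(t)\cdot\Lambda\zeta(t). \tag{7}
$$

We claim that, almost surely on $\mathcal C$,

$$
|V(t)|\le R_1\quad\text{for infinitely many } t. \tag{8}
$$

Let $A(t)=1+\sum_{u<t}|V(u)|$. Since $V(0)=0$ and $V$ has bounded increments, $|V(u)|^2\le CA(u+1)$. Hence

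$$
\sum_u\frac{|V(u)|^2}{A(u+1)^2}\le C\sum_u\frac{\Delta A(u)}{A(u+1)^{3/2}}\le C.
$$

The martingale $\sum_u V(u)\cdot\Lambda\zeta(u)/A(u+1)$ is thus bounded in $L^2$ and converges. By Kronecker's lemma, $\sum_{u<t}V(u)\cdot\Lambda\zeta(u)=o(A(t))$ whenever $A(t)\to\infty$.

If (8) fails on $\mathcal C$, then $A(t)\to\infty$, and summing (7) gives $C|V(t)|^2\ge\Gamma(t)\ge cA(t)$ for large $t$. So $\Delta A(t)\ge c\sqrt{A(t)}$. This forces $A(t)\ge ct^2$ and then $|V(t)|\ge ct$ for large $t$, contradicting $U(t)=o(t)$.

*Step 5: Comparing two runs.* Let $\alpha$ be unstable, with $H=\{k\}\cup P$ and $p=|P|$, and suppose that payoffs vary separately there. For $j\in P$ set

$$
\theta_j=\frac{b_k}{|b_j|},\qquad \lambda_j=\alpha_j+\theta_j\alpha_k,\qquad q_j=\frac{U_j-U_k}{|b_j|},\qquad \xi_j=\frac{\zeta_j-\zeta_k}{|b_j|}.
$$

By (6),

$$
\Delta q_j=\lambda_j-\mathbf 1\{a_t=j\}-\theta_j\mathbf 1\{a_t=k\}+\xi_j+r_j',\qquad |r_j'|\le C\kappa.
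$$

If $k$ is chosen, then every $q_j\le0$. If $j$ is chosen, then $q_j\ge0$. After shrinking $E^\pm$, there is $\varepsilon>0$ such that $\xi_j\le-2\varepsilon$ on $E^+$ and $\xi_j\ge2\varepsilon$ on $E^-$, for all $j\in P$ and whichever action is chosen.

Choose constants in the following order.

1. Take $K$ so that $|V|\le R_1$ implies $|q_j|\le K$ for all $j$.
2. Take $\beta>0$ with $(\theta-1)\beta\le\varepsilon$ and $\theta_j\beta\le\alpha_j$ for all $j$.
3. Take $\eta\in(0,\varepsilon]$ with $2p\eta<(\theta-1)\min\{\beta,\alpha_k\}$.
4. Take $R$ so that the bounds in (M2), with this $\eta$, hold for the partial sums of all the $\xi_j$ together with conditional probability at least $1/2$.
5. Put $K'=p(K+R)/(\theta-1)$, and take an integer $L\ge 1$ with
$$
\big((\theta-1)\beta-2p\eta\big)L\ge(\theta-1)K'+p(K+R+1).
$$
6. Take $\kappa_0>0$ so that $\kappa(t)\le\kappa_0$ implies $a_t\in H$ and $|r_j'(t)|\le\eta$ for all $j$.

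Let $\mathcal C_T=\mathcal C\cap\{\kappa(t)\le\kappa_0\text{ for all }t\ge T\}$. It suffices to prove that each $\mathcal C_T$ is null. Call a date $\tau\ge T$ *good* if $|V(\tau)|\le R_1$, $\kappa(\tau)\le\kappa_0/2$, and $\tau$ is so large that $\kappa$ cannot change by more than $\kappa_0/2$ in $L$ periods. By (8), almost surely on $\mathcal C_T$ there are infinitely many good dates.

Fix a history up to a good date $\tau$, including $a_\tau$, and measure time $u$ from $\tau$. Let $m_i(u)$ count the choices of $i$ in the first $u$ periods, and let $Z_j(u)$ be the sum of $\xi_j+r_j'$ over those periods. Put $X(u)=m_k(u)-\alpha_ku$ and $Q=\sum_jq_j$. Then

$$
\begin{aligned}
q_j(u)&=q_j(0)+\lambda_ju-m_j(u)-\theta_jm_k(u)+Z_j(u)\\
&=q_j(0)+\alpha_ju-m_j(u)-\theta_jX(u)+Z_j(u).
\end{aligned}\tag{9}
$$

As long as all choices lie in $H$, we also have

$$
X(u)=\sum_{j\in P}\big(\alpha_ju-m_j(u)\big),\qquad Q(u)=Q(0)-(\theta-1)X(u)+\sum_{j\in P}Z_j(u). \tag{10}
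$$

A *plus run* is a continuation of the history for $L$ periods in which every state lies in $E^+$ and every choice maximizes the score. A *minus run* is defined in the same way with $E^-$. Along both, all choices lie in $H$. A plus run has $Z_j(u)\le0$. A minus run has $\Delta Z_j\ge\varepsilon$, and so $Z_j(u)\ge\varepsilon u$.

We claim that any plus run and any minus run satisfy

$$
m_k^+(u)\ge m_k^-(u)\qquad\text{for all }u\le L. \tag{11}
$$

Suppose the inequality first fails at $u+1$. Then the minus run chooses $k$ in period $u$, and some $j\in P$ has $m_j^+(u+1)>m_j^-(u+1)$. Let $v\le u$ be the last period in which the plus run chooses $j$. Let $v'$ be the first period in $[v,u]$ in which the minus run chooses $k$. Then

$$
m_j^-(v')\le m_j^+(v),\qquad m_k^-(v')=m_k^-(v)\le m_k^+(v).
$$

Since $\lambda_j>0$ and $v'\ge v$, the first line of (9) gives $q_j^-(v')\ge q_j^+(v)+\varepsilon v'$. But the choices made require $q_j^-(v')\le0\le q_j^+(v)$. Hence $v=v'=0$. This is impossible, because both runs begin with the action $a_\tau$. So (11) holds.

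*Step 6: One of the runs leads away.* Let $\mathcal G$ be the event that the bounds in item 4 hold from date $\tau+L$ onward. On $\mathcal G\cap\mathcal C_T$,

$$
|Z_j(u)-Z_j(L)|\le2\eta(u-L)+R\qquad\text{for all }u\ge L. \tag{12}
$$

*Case 1: every minus run has $Q(u)>pR$ for some $u\le L$.* While $Q>0$, action $k$ is not chosen, so (10) gives $\Delta Q=(\theta-1)\alpha_k+\sum_j\Delta Z_j$. Every minus run therefore ends with $Q(L)>pR$. If a minus run occurs together with $\mathcal G\cap\mathcal C_T$, then (12) and induction give

$$
Q(u)>\big((\theta-1)\alpha_k-2p\eta\big)(u-L)\ge0\qquad\text{for all }u\ge L.
$$

Thus $k$ is never chosen again, although $\alpha_k>0$. So a minus run followed by $\mathcal G$ excludes $\mathcal C_T$.

*Case 2: some minus run has $Q(u)\le pR$ for all $u\le L$.* By (10), that run satisfies

$$
X(u)\ge\beta u-K' \tag{13}
$$

for $u\le L$. By (11), so does every plus run.

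Suppose a plus run occurs together with $\mathcal G\cap\mathcal C_T$. Then $Z_j(u)\le2\eta u+R$ for all $u$. We extend (13) to all $u$ by induction. Let $u>L$ and assume (13) at earlier times. If $j\in P$ was last chosen in period $v<u$, then $q_j(v)\ge0$ and $m_j(u)=m_j(v)+1$. The second line of (9), together with $\alpha_j\ge\theta_j\beta$, gives

$$
m_j(u)\le(\alpha_j-\theta_j\beta+2\eta)u+\theta_jK'+K+R+1.
$$

This bound also holds if $j$ has not been chosen. Summing over $j$ and using (10) and the choice of $L$,

$$
X(u)\ge(\theta\beta-2p\eta)u-\theta K'-p(K+R+1)\ge\beta u-K'.
$$

Hence $\liminf\alpha_k(t)\ge\alpha_k+\beta$. So a plus run followed by $\mathcal G$ excludes $\mathcal C_T$.

In either case, at every good date,

$$
\Pr(\mathcal C_T\mid\mathcal F_\tau)\le1-\tfrac12\min\{\mu(E^+),\mu(E^-)\}^L.
$$

By Lévy's zero-one law, the left side tends to one almost surely on $\mathcal C_T$. Since good dates recur on that event, it is null. This proves (ii).

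*Step 7: Stable points are attainable.* Let $\alpha$ be stable. For $\alpha+v$ in the simplex,

$$
\Phi(\alpha+v)-\Phi(\alpha)=\sum_{i\notin H}(\bar d_i-s)v_i+\tfrac12\sum_i b_iv_i^2+O(|v|^3).
$$

Put $\sigma=\sum_{i\notin H}v_i\ge0$. The vector $v$ is within $O(\sigma)$ of $\mathcal T$. By the strict inequalities in (1) and the negative definiteness in Step 4, the right side is at most $-c\sigma-c|v|^2+O(\sigma|v|+|v|^3)$. This also holds when $|H|=1$, where $\mathcal T=\{0\}$. So $\alpha$ is a strict local maximizer of $\Phi$.

Take a closed ball $\mathcal B$ of radius $2\ell$ about $\alpha$ in the simplex that contains no other rest point and on which $\alpha$ is the unique maximizer. Take $\delta>0$ such that $x\in\mathcal B$ and $\Phi(x)\ge\Phi(\alpha)-2\delta$ imply $|x-\alpha|\le\ell$. By compactness, $G\ge g_0>0$ on $\{x\in\mathcal B:\Phi(x)\le\Phi(\alpha)-\delta\}$.

Start from $N_i(0)=T\nu(\alpha_i)$ and $S_i(0)=f_i(\alpha_i)$, and put $\hat\alpha(t)=(T\alpha+n(t))/(T+t)$. Then

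$$
S_i(t)=f_i(\hat\alpha_i(t))+\frac{M_i(t)}{N_i(t)},\qquad N_i(t)\ge\gamma(T+t).
$$

Inequality (5) holds for $\hat\alpha$, with $T+t+1$ in place of $t+1$ and $\epsilon_t=\max_i|M_i(t)|/N_i(t)$. By (M2), the probability that $\epsilon_t\le g_0/4$ for all $t$ tends to one as $T\to\infty$.

On that event, for large $T$, each step has length less than $\ell$ and changes $\Phi$ by less than $\delta$. Moreover, $\Phi$ increases whenever $\hat\alpha(t)\in\mathcal B$ and $\Phi(\hat\alpha(t))\le\Phi(\alpha)-\delta$. By induction, $\Phi(\hat\alpha(t))\ge\Phi(\alpha)-2\delta$ and $|\hat\alpha(t)-\alpha|\le\ell$ for all $t$. Since $\hat\alpha(t)-\alpha(t)\to0$, the limit from Step 1 lies in $\mathcal B$ and equals $\alpha$. This proves (iii). ■

### Proof of Corollaries 3 and 4

If a rest point uses an uninflated action $k$ and an inflated action $j$, then

$$
\bar\pi_k\ge s>\bar\pi_j\qquad\text{and}\qquad \bar d_k\le s<\bar d_j. \tag{14}
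$$

The hypothesis of Corollary 3 rules this out. A set satisfying (2) contains actions of both kinds, so it supports no rest point. The proof of Lemma 1(a) then shows that there are finitely many rest points. Every admissible one is pure or uses only inflated actions. Corollary 3 follows from Proposition 2(i) and Lemma 1(b).

For Corollary 4, it suffices to check that payoffs vary separately at each unstable point. If $d_i$ is not almost surely constant, let

$$
E_i^+=\{\pi_i>\bar\pi_i\}\cap\{d_i>\bar d_i\}.
$$

Both sets on the right have positive probability, and they are nested because $d_i$ is an increasing function of $\pi_i$. So $E_i^+$ has positive probability. If $d_i$ is almost surely constant, let $E_i^+=\{\pi_i\ge\bar\pi_i,\ d_i=\bar d_i\}$. Define $E_i^-$ symmetrically. By independence, the sets $E^\pm=E_k^\pm\cap\bigcap_{j\in P}E_j^\mp$ have positive probability.

The required strict inequalities hold provided that, for each $j\in P$, $d_k$ and $d_j$ are not both constant. In case (b), $d_k$ is not constant. In case (a), if both were constant, (14) would give $D(\pi_k)<D(\pi_j)$ almost surely. Then $\pi_k<\pi_j$ almost surely, contradicting $\bar\pi_k>\bar\pi_j$. ■

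### Proof of Proposition 5

We work on $\mathcal C$. The inequalities in (1) are strict, so eventually only actions in $H$ are chosen. If $|H|=1$, nothing remains to prove.

Otherwise, $\|V\|=\sqrt{-V\cdot\Lambda V}$ is a norm on $\mathcal T$. By (7) and the concavity of the square root, for large $t$ with $|V(t)|>R_1$,

$$
\|V(t+1)\|\le\|V(t)\|-c-\frac{V(t)\cdot\Lambda\zeta(t)}{\|V(t)\|}.
$$

The last term, set to zero when $V(t)=0$, is a bounded martingale difference. We use a standard negative drift argument (compare Hajek, 1982). Let $u\le t$ be the last date with $|V(u)|\le R_1$. By (8), $u\to\infty$ as $t\to\infty$. Summing from $u+1$ and using (M1),

$$
\|V(t)\|\le C-c(t-u)+C\sqrt{(t-u)\log t}\le C\log t.
$$

This is the bound on score differences.

Let $\delta(t)=(\alpha_i(t)-\alpha_i)_{i\in H}$ and $\bar\zeta(t)=t^{-1}\sum_{u<t}\zeta(u)$. Expanding (4),

$$
U(t)/t=B\delta+\bar\zeta+O\big(|\delta|^2+|\delta||\bar\zeta|+1/t\big).
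$$

The coordinates of $\delta$ sum to $O(1/t)$, so $\Lambda B\delta=\delta+O(1/t)$. Also $\Lambda U=\Lambda V=O(\log t)$. Applying $\Lambda$ gives

$$
\delta=-\Lambda\bar\zeta+O\big(|\delta|^2+|\delta||\bar\zeta|+(\log t)/t\big).
$$

Since $\delta\to0$ and $\bar\zeta=O(\sqrt{\log t/t})$, we first obtain $\delta=O(\sqrt{\log t/t})$. The remainder is then $O(\log t/t)$, which proves the expansion of $n_i(t)$.

Finally, we use the stable martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). Suppose a martingale has bounded increments and its average conditional covariance converges almost surely to a possibly random matrix $\Sigma_\infty$. The theorem says that the martingale divided by $\sqrt t$ converges stably to a centered mixed normal vector with conditional covariance $\Sigma_\infty$. In particular, conditional on an event of positive probability on which $\Sigma_\infty$ is constant, the limit is normal with that covariance.

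For $\sum_{u<t}\zeta(u)$, the average conditional covariance is $\sum_a\alpha_a(t)\Sigma_a$. It converges almost surely by Proposition 2(i), and its limit on $\mathcal C$ is $\Sigma$. The result follows from the expansion of $n_i(t)$. ■
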